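# A Sharp Connectivity Threshold for a Distributed Krasnoselskii–Mann Algorithm for Linear Equations in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alaviani and Elia proved that a distributed Krasnoselskii–Mann algorithm solves every consistent finite system $Ax=b$ over a random network with finitely many doubly stochastic weight matrices, provided that connectivity recurs, however rarely. We determine how much connectivity this algorithm needs when the unknown lies in a Hilbert space. Let $N(n)$ count the time windows of a fixed length that start before time $n$ and have a strongly connected union graph. If $\sum_n \sqrt{N(n)}\,n^{-3/2}=\infty$, the algorithm converges in norm, with a dimension-free error bound. This threshold is exact, already for two agents and one undirected link. For every nondecreasing $\phi\ge0$ with $\sum_n \sqrt{\phi(n)}\,n^{-3/2}<\infty$, we construct a uniquely solvable equation, an initial state, and a link schedule with $N(n)\ge\phi(n)$ for all large $n$, such that the error never falls below 99% of its initial value. Thus a link that is up for a fraction $(\log n)^{-2}$ of the time always suffices, while a fraction $(\log n)^{-2-\delta}$ may not.

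## I. Introduction

When the rows of a linear equation are divided among agents, each agent can combine steps toward its own solution set with averaging over its neighbors. Such methods are usually analyzed under B-connectivity, which asks that the network be jointly connected over every window of $B$ steps [2]. Alaviani and Elia [1] removed this requirement for doubly stochastic weights. Their algorithm converges almost surely and in mean square as soon as a connected set of graphs occurs infinitely often, whatever the distribution of the graphs. They give no rate. Yi *et al.* [3] later obtained exponential rates for a related algorithm over mixing random networks. These results are finite dimensional. The fixed point framework of [1] is set in a general Hilbert space, but its convergence proof uses a lemma that needs finite dimension.

In infinite dimensions the question belongs to the theory of products of contractions. Amemiya and Andô [4] proved weak convergence for arbitrary products of finitely many orthogonal projections and related operators. Norm convergence holds for two projections [5], for finitely many projections recurring with bounded gaps [6], for almost every uniformly random order [7], and for decreasing sequences of positive contractions [8]. It can fail for five projections, as Paszkiewicz showed [9], and even for three [10], [11]. These counterexamples do not settle the question for the algorithm of [1]. A network with one link provides only two operators, and they differ by a fixed averaging term. The counterexamples also leave operators unused for extremely long periods, so they do not locate a threshold.

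**Contribution:** We find the exact growth condition on the number of connected windows that guarantees norm convergence of the algorithm of [1] in Hilbert space, for consistent equations and finitely many doubly stochastic weight matrices. Theorem 1 proves sufficiency for any number of agents. Theorem 2, the main result, shows that the condition cannot be weakened, even for two agents and one link. It also gives a divergent product of only two positive contractions, which moreover satisfy $T_1\le T_0$. We know of no earlier example of this kind. The finite-dimensional theorems of [1] are not contradicted, but Corollary 2 shows that they are not uniform in the dimension. Theorem 3 shows that one link with nondecreasing gaps between its uses always suffices, however sparse those uses are.

Moving a vector through infinitely many orthogonal directions by small, nearly lossless turns is an idea from [9]–[12]. The use of logarithmically many auxiliary variables to produce many directions in a plane is in the spirit of [13]. The new ingredients are a way to switch individual constraints on and off through the outage lengths of a single link, and a weak coupling that lets the link stay up as long as the threshold permits.

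Section II collects elementary tools, and Section III states the problem. Section IV contains the results and the construction. Section V gives examples, and the appendices contain the remaining proofs.

*Notations:* Hilbert spaces are real, and operators are bounded and linear. We write $G[x]=\langle x,Gx\rangle$, and $ff^*$ denotes the operator $x\mapsto\langle f,x\rangle f$. The norm on $X^m$ is given by $\|x\|^2=\sum_i\|x_i\|^2$. An $m\times m$ matrix acts on $X^m$ blockwise.

## II. Preliminaries

**Definition 1:** An operator $T$ is a *contraction* if $\|T\|\le1$. It is a *positive contraction* if it is self-adjoint and $0\le T\le I$.

The next two lemmas are standard consequences of the spectral theorem and of Young's convolution inequality.

**Lemma 1:** Let $G\ge0$ be self-adjoint, and let $P_\lambda$ be its spectral projection for $[0,\lambda]$, where $\lambda>0$. Then
$$|\langle y,Gx\rangle|^2\le G[y]\,G[x],\qquad G[P_\lambda x]\le\lambda\|x\|^2,\qquad \|(I-P_\lambda)x\|^2\le G[x]/\lambda .$$
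If $x\perp\ker G$, then $P_\lambda x\to0$ as $\lambda\to0$. If $G\le I$, then $\|Gx\|^2\le G[x]\le\|x\|^2-\|(I-G)x\|^2$.

**Lemma 2:** If $a_i\ge0$ and $\alpha_k=\sum_{i=0}^k2^{(i-k)/2}a_i$, then $\sum_k\alpha_k^p\le4^p\sum_ka_k^p$ for $p=1,2$.

**Remark 1:** Errors add along a product of contractions. If each $S_i$ is a contraction and $\|S_iy_i-y_{i+1}\|\le\epsilon_i$, then $\|S_{n-1}\cdots S_0y_0-y_n\|\le\sum_{i<n}\epsilon_i$.

**Lemma 3:** Let $v_0,\dots,v_{K-1}$ be unit vectors with $\|v_{i+1}-v_i\|\le\delta$. Suppose that $S_iv_i=v_i$, and that $S_i$ maps $v_i^\perp$ into itself with norm at most $1-\chi$, where $0<\chi\le1$. Then
$$\|S_{K-1}\cdots S_0v_0-v_{K-1}\|\le(\delta+2K\delta^2)/\chi .$$

*Proof:* See Appendix A.

## III. Problem Formulation

There are $m$ agents, and the unknown belongs to a Hilbert space $X$. Agent $i$ knows the equation $A_ix=b_i$, where $A_i$ maps $X$ into a Hilbert space. At time $n$ the agents use a nonnegative weight matrix $W_n$, whose positive off-diagonal entries define the communication graph. A realization of the sequence $(W_n)_{n\ge0}$ is called a *schedule*.

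**Assumption 1:** The matrices $W_n$ belong to a finite set of doubly stochastic matrices.

**Assumption 2:** The set $\mathcal S=\{x\in X: A_ix=b_i\text{ for all }i\}$ is nonempty.

Fix $\beta\in(0,1)$, step sizes $\theta_i>0$ with $\theta_i\|A_i\|^2<2$, and an initial state $x_0\in X^m$. The algorithm of [1] is
$$x_{n+1}=\tfrac12x_n+\tfrac12\big[(1-\beta)W_nx_n+\beta H(x_n)\big],\tag{1}$$
where $H$ applies the map $y\mapsto y-\theta_iA_i^*(A_iy-b_i)$ to the $i$-th block.

Let $x^*$ be the projection of $x_0$ onto $\{(s,\dots,s):s\in\mathcal S\}$. The error $e_n=x_n-x^*$ satisfies
$$e_{n+1}=Q_ne_n,\qquad Q_n=I-D-\gamma(I-W_n),\tag{2}$$
where $\gamma=(1-\beta)/2$, $D=\mathrm{diag}(D_1,\dots,D_m)$, and $D_i=\frac\beta2\theta_iA_i^*A_i$. Note that $0\le D\le\beta I$.

Let $\Pi$ be the orthogonal projection onto the consensus subspace, and put
$$G=D+I-\Pi .$$
Then $0\le G\le2I$ and $e_0\perp\ker G$. From now on, $P_\lambda$ denotes the spectral projection of this $G$.

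**Remark 2:** Suppose that $\dim X<\infty$ and that, almost surely, the graphs occurring infinitely often have a strongly connected union. Then $x_n\to x^*$ almost surely and in mean square [1, Theorems 1 and 2].

**Definition 2:** Fix an integer $B\ge1$. A time $t$ is *connected* if the graphs of $W_t,\dots,W_{t+B-1}$ have a strongly connected union. The number of connected times $t<n$ is denoted by $N(n)$.

B-connectivity is the case $N(n)=n$.

**Definition 3:** The *one-link network* has $m=2$ and a weight $w\in(0,1]$. If the link is *down* at time $n$, we write $\sigma_n=0$ and take $W_n=I$. If it is *up*, we write $\sigma_n=1$ and take
$$W_n=\begin{pmatrix}1-w&w\\w&1-w\end{pmatrix}.$$
For this network we use $B=1$, so that $N(n)=\sum_{t<n}\sigma_t$, and we put $\eta=(1-\beta)w$.

**Problem 1:** For which nondecreasing $\phi\ge0$ does the condition "$N(n)\ge\phi(n)$ for all large $n$" guarantee $\|x_n-x^*\|\to0$ under Assumptions 1 and 2?

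## IV. Main Results

Let $d_k$ be the fraction of connected times in $I_k=\{2^k-1,\dots,2^{k+1}-2\}$, for $k\ge0$.

**Theorem 1:** Let Assumptions 1 and 2 hold. There is a constant $C$, depending only on $m$, $B$, $\beta$ and the smallest positive weight, such that for every schedule, all $0\le k\le l$ and all $n\ge2^{l+1}$,
$$\|e_n\|\le\|P_{2^{-k/2}}\,e_0\|+C\|e_0\|\Big(\sum_{i=k}^l\sqrt{d_i}\Big)^{-1/2}.\tag{3}$$
In particular, $\|x_n-x^*\|\to0$ whenever
$$\sum_{n\ge1}\frac{\sqrt{N(n)}}{n^{3/2}}=\infty.\tag{4}$$

The first term in (3) does not depend on the schedule. The coefficient of $\|e_0\|$ in the second depends neither on the equation nor on the dimension. The proof uses the following estimates.

**Lemma 4:** Put $\mathcal E_t=(I-Q_t)[e_t]$. Then:

*i)* $0\le\mathcal E_t\le\|e_t\|^2-\|e_{t+1}\|^2$.

*ii)* $|\langle y,e_t-e_{t+1}\rangle|^2\le G[y]\,\mathcal E_t$ for all $y\in X^m$.

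*iii)* If $t$ is connected, then $G[e_t]\le C\sum_{s=t}^{t+B-1}\mathcal E_s$, where $C$ has the same dependence as in Theorem 1.

*Proof:* See Appendix B.

*Proof of Theorem 1:* Define
$$\Delta_i=\sum_{t\in I_i}\mathcal E_t,\qquad \alpha_i=\sum_{j\le i}2^{(j-i)/2}\sqrt{\Delta_j},\qquad \Gamma_i=\sum_{t\in I_i\text{ connected}}G[e_t].$$
By Lemmas 2 and 4, $\sum_i(\alpha_i^2+\Gamma_i)\le C\|e_0\|^2$.

Take $i\in[k,l]$ with $d_i>0$. Choose a connected $t\in I_i$ with $G[e_t]\le\Gamma_i/(2^id_i)$, and set $\lambda=2^{-i}d_i^{-1/2}$. Since $d_i\ge2^{-i}$, we have $\lambda\le2^{-k/2}$. Lemma 1 gives
$$\|(I-P_\lambda)e_t\|\le d_i^{-1/4}\sqrt{\Gamma_i}.$$
Lemma 4 ii), applied to unit vectors in the range of $P_\lambda$, gives $\|P_\lambda(e_s-e_{s+1})\|\le\sqrt{\lambda\mathcal E_s}$. The Cauchy–Schwarz inequality on each $I_j$ then yields
$$\|P_\lambda(e_t-e_0)\|\le\sqrt\lambda\sum_{j\le i}2^{j/2}\sqrt{\Delta_j}=d_i^{-1/4}\alpha_i .$$
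Since $\|e_n\|\le\|e_t\|$, it follows that
$$\sqrt{d_i}\,\max\big\{0,\ \|e_n\|-\|P_{2^{-k/2}}e_0\|\big\}^2\le2(\alpha_i^2+\Gamma_i).$$
This also holds when $d_i=0$. Summing over $i$ proves (3).

Next, $N(n)\le\sum_{i\le k}2^id_i$ for $2^k\le n<2^{k+1}$. By Lemma 2, the series in (4) is therefore at most
$$\sum_k\sum_{i\le k}2^{(i-k)/2}\sqrt{d_i}\le4\sum_i\sqrt{d_i}.$$
So (4) implies $\sum_i\sqrt{d_i}=\infty$. Letting $l\to\infty$ and then $k\to\infty$ in (3) gives $\|e_n\|\to0$. ∎

**Corollary 1:** Let Assumptions 1 and 2 hold. If (4) holds almost surely, then $x_n\to x^*$ in norm almost surely and in mean square. For a suitable $B$, this applies to every stationary ergodic graph process whose graphs of positive probability have a strongly connected union.

*Proof:* Mean square convergence follows from $\|e_n\|\le\|e_0\|$ and dominated convergence. In the ergodic case, time $0$ is connected with positive probability for some $B$. By the ergodic theorem, $N(n)/n$ then has a positive limit almost surely. ∎

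We now show that (4) cannot be weakened.

**Theorem 2:** Consider the one-link network with any $\beta\in(0,1)$ and $w\in(0,1]$. Let $\varepsilon\in(0,1)$, and let $\phi\ge0$ be nondecreasing with
$$\sum_{n\ge1}\frac{\sqrt{\phi(n)}}{n^{3/2}}<\infty.\tag{5}$$
Then there are Hilbert–Schmidt operators $A_1,A_2$ on $X=\ell^2$, an initial state $x_0\ne0$, and a deterministic schedule such that, with $b_1=b_2=0$ and $\theta_1=\theta_2=1$:

*i)* the step sizes are admissible and $\mathcal S=\{0\}$;

*ii)* the link is up infinitely often, and $N(n)\ge\phi(n)$ for all large $n$;

*iii)* $\|x_n-x^*\|\ge(1-\varepsilon)\|x_0-x^*\|$ for all $n$.

**Remark 3:** Theorems 1 and 2 solve Problem 1. The guarantee holds if and only if the series in (5) diverges.

We describe the construction before proving Theorem 2. The state will pass near orthonormal vectors $h_k$. It turns from $h_k$ to $h_{k+1}$ during $2^k$ steps, in $K_k$ small turns, with error $O(1/K_k)$. Before each passage the link stays up for $2^k/K_k^2$ steps, which causes an error of the same order. This balance produces the square root in (5).

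**Lemma 5:** There are powers of two $K_k=2^{J_k}\ge2$, defined for all large $k$, such that
$$\sum_k\frac1{K_k}<\infty,\qquad K_k\le k^2,\qquad \frac12\le\frac{K_{k+1}}{K_k}\le2,\qquad \frac{2^k}{K_k^2}\ge\phi(2^{k+3}).$$

*Proof:* See Appendix C.

The construction has *levels* $k\ge k_0-1$, where $k_0$ is large. From now on, $C$ denotes constants that depend only on $\beta$ and $w$. A quantity is *negligible* if it is $O(k^{-d})$ for every $d$. All asymptotic bounds refer to $k\to\infty$ and are uniform in $k_0$ and in the other indices.

*The space.* Let $X=Y\oplus U$. For each level $k$, an orthonormal basis of $Y$ contains one *heavy* vector $h_k$ and the *light* vectors $p_k,q_k,z_{k,1},\dots,z_{k,J_k}$. For a light vector $p$ of level $k$, write $\hat p=K_k^2\,p$, and call $\langle\hat p,x\rangle$ the *reading* of $x$ at $p$. There are $O(J_k)$ light vectors in levels $k-1,k,k+1$, which gives the following fact.

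**(R)** If all readings of $x$ at levels $k-1,k,k+1$ are at most $\vartheta$ in absolute value, then the component of $x$ along these light vectors has norm at most $C\vartheta/K_k$.

The *fixed rows* of level $k$ are the three vectors in
$$\mathcal F_k=\Big\{h_k-\hat p_k,\quad h_{k+1}-\hat q_k,\quad \sum_{j=1}^{J_k}2^{-j}\hat z_{k,j}\Big\}.$$
The *switches* of level $k$ are the triples $r=(k,j,a)$ with $1\le j\le J_k$ and $a\in\{0,1\}$. They carry the vectors
$$g_{(k,j,1)}=\hat z_{k,j}-\hat p_k,\qquad g_{(k,j,0)}=\hat z_{k,j}+\hat q_k .$$
An orthonormal basis of $U$ consists of one vector $u_r$ for each switch $r$.

*The scales.* Put
$$c_k=K_k2^{-k},\qquad \rho_k=\lfloor k^{1/3}\rfloor,\qquad \mu_k=\lfloor k^{1/2}\rfloor,\qquad \Lambda_k=2^{2\mu_k}.$$
For $r=(k,j,a)$, put
$$\iota_r=4j+2a+(k\bmod2),\qquad \tau_r=2^{2\iota_r\rho_k},\qquad \nu_r=2^{\mu_k-\iota_r\rho_k},\qquad \ell_r=\sqrt{c_k\nu_r\tau_r}\;g_r .$$
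Distinct switches in the same or in adjacent levels have distinct indices $\iota_r$. Also $\iota_r=O(\log k)$ and $c_{k\pm1}/c_k\in[1/4,4]$. For fixed rows $f$ and switches $r$ of level $k$,
$$\|f\|,\|g_r\|\le Ck^4,\qquad \tau_r,\nu_r,\Lambda_k\le2^{o(k)},\qquad c_k\|f\|^2,\ \|\ell_r\|^2\le2^{-k+o(k)}.\tag{6}$$
We take $k_0$ so large that, at every level, $K_k^2$ and $K_k\Lambda_k$ divide $2^k$ and
$$\iota_r\rho_k\le\mu_k/2,\qquad J_k\le2^{\mu_k/2},\qquad 1/\tau_r\le\min\{\beta,\eta\}.\tag{7}$$

*The equation.* Let $R$ be the reflection that equals $I$ on $Y$ and $-I$ on $U$. Define
$$D_1=\sum_k\sum_{f\in\mathcal F_k}c_k\,ff^*+\sum_r\frac1{\tau_r}(\ell_r-u_r)(\ell_r-u_r)^*,\qquad D_2=RD_1R,\tag{8}$$
and let $A_i=(2D_i/\beta)^{1/2}$. The contribution of level $k$ to the trace of $D_1$ is negligible. Hence $A_1$ and $A_2$ are Hilbert–Schmidt, and $\|D_i\|<\beta$ for large $k_0$. In particular, $\theta_i=1$ is admissible.

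Let $P_U$ be the projection onto $U$. Since $\xi-R\xi=2P_U\xi$, recursion (2) maps $(\xi,R\xi)$ to $(T_{\sigma_n}\xi,RT_{\sigma_n}\xi)$, where
$$T_0=I-D_1,\qquad T_1=I-D_1-\eta P_U.\tag{9}$$
Both are positive contractions, because $\eta\le1-\beta$. It therefore suffices to study products of $T_0$ and $T_1$.

*The schedule.* The schedule consists of blocks $k=k_0,k_0+1,\dots$. Block $k$ is a *burst* of $2^k/K_k^2$ up steps, followed by a *sweep* of $2^k$ steps.

The sweep has stages $i=0,\dots,K_k-1$, each of length $2^k/K_k=1/c_k$. Write $i/K_k=\sum_{j=1}^{J_k}a_j2^{-j}$ in binary. The switches $(k,j,a_j)$ are *selected* in stage $i$, and no others are.

A stage consists of identical *cycles* of length $\Lambda_k$. A *pulse of length $\tau$* is one up step followed by $\tau-1$ down steps. For each selected switch $r$ in turn, a cycle contains $\Lambda_k/(\nu_r\tau_r)$ pulses of length $\tau_r$. The link is down for the rest of the cycle. By (7), the numbers of pulses are positive integers and the pulses fit into the cycle.

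**Lemma 6:** For large $k_0$ and all $k\ge k_0$, the burst of block $k$ maps $h_k$ to within $C/K_k$ of $h_k$.

*Proof:* See Appendix D.

For the next lemma, count time from the start of the sweep of block $k$. Call a switch *near* if its level is $k-1$, $k$ or $k+1$. Define its *activity* by $s_{r,0}=0$ and
$$s_{r,t+1}=(1-1/\tau_r-\eta\sigma_t)\,s_{r,t}+\eta\sigma_t.\tag{10}$$
By (7), the coefficient of $s_{r,t}$ is nonnegative, so $0\le s_{r,t}\le1$. The *gain* of $r$ in a cycle is
$$\kappa_r=\frac{\nu_r}{\Lambda_k}\sum_{t\in\text{cycle}}s_{r,t}.$$

**Lemma 7:** In every cycle, each selected switch has $\eta/2\le\kappa_r\le\nu_r$, and every other near switch has negligible gain.

*Proof:* See Appendix E.

**Lemma 8:** For large $k_0$ and all $k\ge k_0$, the sweep of block $k$ maps $h_k$ to within $C/K_k$ of $h_{k+1}$.

*Proof:* See Appendix F.

*Proof of Theorem 2:* Suppose that $A_1x=A_2x=0$. Then $x$ is orthogonal to all fixed rows and to all $\ell_r\pm u_r$, hence to all $u_r$ and $g_r$. At level $k$, the readings at the $z_{k,j}$ therefore all equal the reading at $p_k$, and the reading at $q_k$ is its negative. The third fixed row forces this common value to vanish. The first fixed row then gives $\langle h_k,x\rangle=0$. So $x=0$, which proves i).

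Every burst contains an up step. If $n$ lies in block $k+1$, then $n<2^{k+3}$ and the burst of block $k$ is complete. Thus $N(n)\ge2^k/K_k^2\ge\phi(n)$ by Lemma 5, which proves ii).

Take $x_0=(h_{k_0},h_{k_0})$. Then $x^*=0$ and $x_n=(\xi_n,R\xi_n)$, where $\xi_0=h_{k_0}$ and $\xi_{n+1}=T_{\sigma_n}\xi_n$. By Lemmas 6 and 8 and Remark 1, at the end of any block $k$ we have
$$\|\xi_n-h_{k+1}\|\le C\sum_{l\ge k_0}\frac1{K_l}.$$
The right side is at most $\varepsilon$ for large $k_0$. Since $\|\xi_n\|$ is nonincreasing, $\|\xi_n\|\ge1-\varepsilon$ for all $n$, which proves iii). ∎

**Remark 4:** A norm limit of $\xi_n$ would be fixed by both $T_0$ and $T_1$. It would then lie in $Y\cap\ker D_1\subseteq\mathcal S=\{0\}$. So (9) gives positive contractions $T_1\le T_0$ with a product that does not converge strongly. For orthogonal projections, three operators are needed [5], [10].

**Remark 5:** The operators $A_i$ in Theorem 2 are compact, so the equation is ill posed. Some such degeneracy is unavoidable. If $G$ is bounded below on $(\ker G)^\perp$, then Lemma 4 gives convergence as soon as the link is up infinitely often.

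The example also limits what can be proved in the finite-dimensional setting of [1].

**Corollary 2:** Fix $\varepsilon<1/2$ and the schedule of Theorem 2. There is an $n_0$ with the following property. For every horizon $n_1$, there are a finite system with a unique solution and an initial state with $e_0\neq0$ such that:

*i)* if the link is always up, then $\|e_{n_0}\|\le\varepsilon\|e_0\|$;

*ii)* under the schedule, $\|e_n\|\ge(1-2\varepsilon)\|e_0\|$ for all $n\le n_1$.

*Proof:* Apply Theorem 1 to the equation of Theorem 2 with the link always up, and choose $n_0$ with $\|e_{n_0}\|\le\varepsilon\|e_0\|/2$. Restrict $A_1$ and $A_2$ to the span of the first $d$ basis vectors, with $d$ large enough to include $h_{k_0}$. This is a finite system whose only solution is $0$. Its operators $D_i$ are compressions of the compact operators (8), so they converge to them in norm as $d\to\infty$. Hence the first $\max\{n_0,n_1\}$ iterates converge under both schedules, and a large $d$ works. ∎

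Theorem 2 provides one bad schedule for each $\phi$. It does not say that every sparse schedule is bad, and that would be false.

**Theorem 3:** Consider the one-link network under Assumption 2. Suppose that the link is up exactly at the infinitely many times $t_1<t_2<\cdots$, and put $t_0=-1$. If the gaps $t_j-t_{j-1}$ are nondecreasing, then $\|x_n-x^*\|\to0$.

*Proof:* See Appendix G.

## V. Examples

*Example 1:* Let $\phi(n)=n/(\log n)^a$ for large $n$, where $a\ge0$. If $a\le2$, every schedule with $N(n)\ge\phi(n)$ for large $n$ gives norm convergence. Even $N(n)\ge n/(\log n\,\log\log n)^2$ is enough. If $a>2$, Theorem 2 gives a failure.

*Example 2:* Let the link be up independently at each time $t$, with probability $\pi_t$, and put $M_n=\sum_{t<n}\pi_t$. In finite dimensions, $M_n\to\infty$ suffices for convergence [1, Remark 10]. Under this condition, $N(n)/M_n\to1$ almost surely. In Hilbert space, Corollary 1 therefore gives almost sure and mean square convergence if $\sum_n\sqrt{M_n}\,n^{-3/2}=\infty$. No lower bound $M_n\ge\phi(n)$ for large $n$, with $\phi$ as in Theorem 2, can replace this condition, because a deterministic schedule is the case $\pi_t\in\{0,1\}$.

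*Example 3:* If the link is up only at the times $2^j-2$, then Theorem 3 gives convergence for every consistent equation. Yet the bad schedule of Example 1 with $a=3$ has at least $n/(\log n)^3$ up steps before each large time $n$. If the agents stayed idle during the outages of that schedule, they would follow the iteration for a reliable link and converge. The failure is thus caused by the local updates made while the link is down.

## VI. Conclusion

For consistent equations and finitely many doubly stochastic weight matrices, the algorithm of [1] needs no quantitative connectivity in finite dimensions. In Hilbert space it does. A nondecreasing lower bound $\phi$ on the number of connected windows guarantees norm convergence exactly when $\sum_n\sqrt{\phi(n)}\,n^{-3/2}$ diverges. Stationary ergodic networks with a strongly connected union meet this condition. Below the threshold, two agents joined by one undirected link can retain almost all of their initial error forever.

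## Appendix A

*Proof of Lemma 3:* Write $S_i\cdots S_0v_0=\alpha_iv_i+y_i$ with $y_i\perp v_i$. Then $\alpha_0=1$, $y_0=0$ and $|\alpha_i|\le1$. The component of $\alpha_iv_i+y_i$ orthogonal to $v_{i+1}$ has norm at most $\delta+\|y_i\|$. Hence $\|y_{i+1}\|\le(1-\chi)(\delta+\|y_i\|)$, and by induction $\|y_i\|\le\delta/\chi$. Moreover,
$$\alpha_{i+1}=\alpha_i\langle v_i,v_{i+1}\rangle+\langle y_i,v_{i+1}-v_i\rangle ,$$
so $|\alpha_{i+1}-\alpha_i|\le\delta^2/2+\delta^2/\chi\le2\delta^2/\chi$. Summing over $i$ proves the lemma. ∎

## Appendix B

*Proof of Lemma 4:* Write $x=e_t$, $W=W_t$ and $Q=Q_t$, and let $x_i$ be the blocks of $x$. Double stochasticity gives $\|W\|\le1$, $\Pi(I-W)=0$, and
$$\mathcal E_t=D[x]+\gamma(I-W)[x]=D[x]+\frac\gamma2\sum_{i,j}W_{ij}\|x_i-x_j\|^2\ge0.\tag{11}$$

i) We have $Q=(1-\beta)\frac{I+W}2+\beta(I-D/\beta)$. By $\|W\|\le1$ and Lemma 1,
$$\Big\|\frac{I+W}2x\Big\|^2\le\|x\|^2-\tfrac12(I-W)[x],\qquad \|(I-D/\beta)x\|^2\le\|x\|^2-D[x]/\beta .$$
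Convexity of the squared norm gives $\|Qx\|^2\le\|x\|^2-\mathcal E_t$.

ii) Since $\|(I-W)x\|^2\le2(I-W)[x]$ and $2\gamma\le1$,
$$|\langle y,(I-Q)x\rangle|\le\sqrt{D[y]\,D[x]}+\|(I-\Pi)y\|\sqrt{\gamma(I-W)[x]}\le\sqrt{G[y]\,\mathcal E_t}.$$

iii) Put $\Sigma=\sum_{s=t}^{t+B-1}\mathcal E_s$. By ii) and $\|G\|\le2$, we have $\|e_s-e_t\|\le\sqrt{2B\Sigma}$ throughout the window. If an arc $(i,j)$ is present at a time $s$ in the window, then by (11) the blocks $i$ and $j$ of $e_s$ differ by at most $C\sqrt\Sigma$. The same then holds for $e_t$, with a larger constant. Any two agents are joined by a path of fewer than $m$ such arcs, so $\|(I-\Pi)e_t\|^2\le C\Sigma$. Finally, $D[e_t]\le\mathcal E_t$. ∎

## Appendix C

*Proof of Lemma 5:* For $l\ge1$, put $\epsilon_l=\max\{l^{-2},(2^{-l}\phi(2^{l+3}))^{1/2}\}$. Since $\phi$ is nondecreasing, grouping (5) into dyadic ranges shows that $\sum_l\epsilon_l<\infty$. Let $\delta_k=\sup_l2^{-|k-l|}\epsilon_l$. Then $\delta_k\ge\epsilon_k$, $\sum_k\delta_k\le3\sum_l\epsilon_l$, and $\delta_{k+1}/\delta_k\in[1/2,2]$.

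For large $k$, take $J_k=\lfloor\log_2(1/\delta_k)\rfloor\ge1$. Then $|J_{k+1}-J_k|\le1$ and $\epsilon_k\le1/K_k<2\delta_k$. All four properties follow. ∎

## Appendix D

*Proof of Lemma 6:* Let $E=I-T_1=D_1+\eta P_U$. Let $Z$ be the finite-dimensional span of the light vectors and the vectors $u_r$ of levels $k-1$ and $k$. Choose $\tilde h\in h_k+Z$ to minimize $E[\tilde h]$. Then
$$E[\tilde h]\le E[h_k]=c_{k-1}+c_k\le5c_k.\tag{12}$$

We first bound $\tilde h-h_k$. By (12), $|\langle f,\tilde h\rangle|\le C$ for the fixed rows of these two levels, and $\|P_U\tilde h\|^2\le5c_k/\eta$. For a switch $r$ of level $l\in\{k-1,k\}$, the inequality $\eta\ge1/\tau_r$ gives
$$5c_k\ge\frac{\langle\ell_r-u_r,\tilde h\rangle^2}{\tau_r}+\eta\langle u_r,\tilde h\rangle^2\ge\frac{\langle\ell_r,\tilde h\rangle^2}{2\tau_r}=\frac{c_l\nu_r}2\langle g_r,\tilde h\rangle^2 .$$
Since $\nu_r\ge1$, we get $|\langle g_r,\tilde h\rangle|\le C$. The heavy coordinates of $\tilde h$ are $0$ or $1$, so all its readings are bounded by $C$. By (R), $\|\tilde h-h_k\|\le C/K_k$.

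We next bound $E\tilde h$. The terms of (8) from other levels vanish on $\tilde h$, so $E\tilde h\in\mathrm{span}(h_{k-1},h_k,h_{k+1})\oplus Z$. Its component in $Z$ is zero by minimality. Its heavy component comes from four fixed rows, each contributing a vector of norm $c_l|\langle f,\tilde h\rangle|\le Cc_k$. Hence $\|E\tilde h\|\le Cc_k$.

For $n=2^k/K_k^2$, Remark 1 now gives
$$\|T_1^nh_k-h_k\|\le2\|\tilde h-h_k\|+n\|E\tilde h\|\le C/K_k .\qquad∎$$

## Appendix E

*Proof of Lemma 7:* The bound $\kappa_r\le\nu_r$ follows from $s_{r,t}\le1$. By (10), the activity is at least $\eta$ after an up step, and each down step multiplies it by $1-1/\tau_r$. Its sum over a pulse of length $\tau_r$ is thus at least
$$\eta\tau_r\big(1-(1-1/\tau_r)^{\tau_r-1}\big)\ge\eta\tau_r/2 .$$
If $r$ is selected, the cycle contains $\Lambda_k/(\nu_r\tau_r)$ such pulses. Hence $\kappa_r\ge\eta/2$.

Now let $r$ be an unselected near switch of level $l$. Its activity sums to at most $\min\{\tau_{r'},1+\tau_r\}$ over a pulse of length $\tau_{r'}$, and to at most $\tau_r$ over the final down period. Therefore
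$$\kappa_r\le\frac{\nu_r\tau_r}{\Lambda_k}+2\sum_{r'\text{ selected}}\min\Big\{\frac{\nu_r}{\nu_{r'}},\frac{\nu_r\tau_r}{\nu_{r'}\tau_{r'}}\Big\}.$$
By (7), the first term is at most $2^{3\mu_l/2-2\mu_k}$, which is negligible. Each minimum equals
$$2^{\mu_l-\mu_k-|\iota_r\rho_l-\iota_{r'}\rho_k|}.$$
Since $\iota_r\ne\iota_{r'}$ and $|\rho_l-\rho_k|\le1$, we have $|\iota_r\rho_l-\iota_{r'}\rho_k|\ge\rho_k-\iota_r$. Each of the $J_k$ minima is thus at most $2^{-\rho_k+O(\log k)}$, so their sum is negligible. ∎

## Appendix F

*Proof of Lemma 8:* Write $K=K_k$ and $\Lambda=\Lambda_k$. Let $\xi_0=h_k$ and $\xi_{t+1}=T_{\sigma_t}\xi_t$ during the sweep, so that $\|\xi_t\|\le1$.

*Step 1: The effect of a switch.* For a near switch $r$ of level $l$, put $\alpha_t=\langle\ell_r,\xi_t\rangle$ and $\psi_t=\langle u_r,\xi_t\rangle$. Both vanish at $t=0$. By (8) and (9),
$$\psi_{t+1}=(1-1/\tau_r-\eta\sigma_t)\,\psi_t+\alpha_t/\tau_r,\tag{13}$$
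and the switch subtracts from the $Y$-component of $\xi_t$ the vector
$$\Phi_{r,t}=\tau_r^{-1}(\alpha_t-\psi_t)\,\ell_r .$$
Since $|\alpha_t|\le\|\ell_r\|$, induction in (13) gives
$$|\psi_t|\le\|\ell_r\|.\tag{14}$$
So $\|\Phi_{r,t}\|\le2^{-k+o(k)}$ by (6).

Let $Y^+$ be the span of $h_k$, $h_{k+1}$ and all light vectors of levels $k-1,k,k+1$. Only the terms of (8) from these three levels affect the component of $\xi_t$ in $Y^+$. Hence
$$\|P_{Y^+}(\xi_{t+1}-\xi_t)\|\le2^{-k+o(k)},\tag{15}$$
where $P_{Y^+}$ is the projection onto $Y^+$.

Put $\zeta_t=(1-s_{r,t})\alpha_t-\psi_t$. Then $\zeta_0=0$, and (10) and (13) give
$$\zeta_{t+1}=(1-1/\tau_r-\eta\sigma_t)\,\zeta_t+(1-s_{r,t+1})(\alpha_{t+1}-\alpha_t).$$
Since $\ell_r\in Y^+$, (15) implies $|\zeta_t|\le\tau_r\|\ell_r\|\,2^{-k+o(k)}$. As $\alpha_t-\psi_t=s_{r,t}\alpha_t+\zeta_t$, we obtain
$$\big\|\Phi_{r,t}-c_l\nu_rs_{r,t}\langle g_r,\xi_t\rangle g_r\big\|\le2^{-2k+o(k)}.\tag{16}$$
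By (6), (16) and Lemma 7, there is a negligible $\epsilon_k$ such that in every cycle
$$\sum_{r\text{ near, unselected}}\ \sum_{t\in\text{cycle}}\|\Phi_{r,t}\|\le\Lambda2^{-k}\epsilon_k.\tag{17}$$
The sweep has $2^k/\Lambda$ cycles, so these terms total at most $\epsilon_k$.

*Step 2: Localization.* Decompose $X=V\oplus U'\oplus O$. Here
$$V=\mathrm{span}\big(h_k,\,h_{k+1},\,q_{k-1},\,p_{k+1},\,p_k,\,q_k,\,z_{k,1},\dots,z_{k,J_k}\big),$$
the space $U'$ is spanned by the vectors $u_r$ of the near switches, and $O$ is the orthogonal complement of $V\oplus U'$.

Five fixed rows lie in $V$, namely those of level $k$ together with $h_k-\hat q_{k-1}$ and $h_{k+1}-\hat p_{k+1}$. Call this set $\mathcal F'$. All other fixed rows lie in $O$, as does $\ell_r-u_r$ for every switch that is not near. The vectors $g_r$ of level $k$ lie in $V$.

The $U'$-component of $\xi_t$ is negligible by (14). The $O$-component starts at zero. At each step it is multiplied by $I-D'-\eta\sigma_tP_U$, where $D'$ collects the terms of (8) whose vectors lie in $O$. This is a contraction of $O$, since $0\le D'\le\beta I$. The only other changes to the $O$-component come from the vectors $\Phi_{r,t}$ of levels $k\pm1$. These switches are never selected during this sweep, so the $O$-component is negligible by (17).

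It remains to follow the $V$-component, which we denote by $\bar\xi_t$.

*Step 3: Averaging over a cycle.* Sum the increments of $\bar\xi$ over a cycle that starts at time $t$. Use (17) for the unselected switches and (16) for the selected ones. In the remaining terms, replace the current value of $\bar\xi$ by $\bar\xi_t$. By (6) and (15), this replacement costs at most $2^{-2k+o(k)}$. Hence, for a negligible $\epsilon_k'$,
$$\big\|\bar\xi_{t+\Lambda}-(I-c_k\Lambda M)\bar\xi_t\big\|\le\Lambda2^{-k}\epsilon_k',\tag{18}$$
where
$$M=\sum_{f\in\mathcal F'}\frac{c_{l(f)}}{c_k}\,ff^*+\sum_{r\text{ selected}}\kappa_r\,g_rg_r^*$$
and $l(f)$ is the level of $f$. The operator $M$ on $V$ may vary from cycle to cycle. Its coefficients are at least $\min\{1/4,\eta/2\}$, and $\|M\|\le2^{o(k)}$. Thus $I-c_k\Lambda M$ is a positive contraction for large $k$. By Remark 1, the errors in (18) have a negligible total effect.

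*Step 4: Kernel and spectral gap.* Fix a stage $i$ with binary digits $a_j$. For $\xi\in V$, put $y=\langle h_k,\xi\rangle$ and $y'=\langle h_{k+1},\xi\rangle$. We have $M\xi=0$ exactly when the following conditions hold:

- the readings at $p_k$ and $q_{k-1}$ equal $y$;
- the readings at $q_k$ and $p_{k+1}$ equal $y'$;
- the reading at $z_{k,j}$ equals $y$ if $a_j=1$, and equals $-y'$ if $a_j=0$;
- $\frac iK\,y-\frac{K-1-i}K\,y'=0$.

So $\ker M$ is a line, and it is the same for all cycles of the stage. Let $v_i$ be the normalization of its element with $(y,y')=\big(1-\frac i{K-1},\frac i{K-1}\big)$. That element has norm at least $1/\sqrt2$, and its light part has norm at most $C/K$ by (R). Therefore
$$\|v_0-h_k\|,\quad\|v_{i+1}-v_i\|,\quad\|v_{K-1}-h_{k+1}\|\ \le\ C/K.\tag{19}$$

Now take any $\xi\in V$, and put $\vartheta=\sqrt{M[\xi]}$. The inner product of $\xi$ with each vector appearing in $M$ is at most $C\vartheta$ in absolute value. Since $\sum_j2^{-j}\le1$, each of the four conditions above holds up to an error $C\vartheta$.

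Subtracting a multiple of $v_i$ from $\xi$ does not change $\vartheta$, so we may arrange that $(y,y')\perp(K-1-i,\,i)$. The fourth condition then gives $|y|+|y'|\le C\vartheta$. The first three conditions and (R) give $\|\xi\|\le C\vartheta$. Thus the distance from any $\xi$ to $\ker M$ is at most $C\sqrt{M[\xi]}$. Equivalently, $M\ge\chi_0I$ on $v_i^\perp$, for a constant $\chi_0>0$ that depends only on $\eta$.

*Step 5: Conclusion.* Let $S_i$ be the product of the operators $I-c_k\Lambda M$ over the $1/(c_k\Lambda)$ cycles of stage $i$. It fixes $v_i$, and it maps $v_i^\perp$ into itself with norm at most $e^{-\chi_0}$. Lemma 3 with $\delta=C/K$, together with (19), gives
$$\|S_{K-1}\cdots S_0h_k-h_{k+1}\|\le C/K .$$
Since $K\le k^2$, the negligible errors of Steps 2 and 3 are at most $1/K$ for large $k$. This proves the lemma. ∎

## Appendix G

*Proof of Theorem 3:* The argument compares an iterate with its earlier increments, in the spirit of [6] and [8]. Put
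$$y_j=e_{t_j+1},\qquad \delta_j=\|y_{j-1}\|^2-\|y_j\|^2,\qquad F_j=I-(I-D)^{t_j-t_{j-1}-1}.$$
Then $y_0=e_0$, each $F_j$ is a positive contraction, and $F_1\le F_2\le\cdots$. Also $e_{t_j}=(I-F_j)y_{j-1}$.

Lemma 1 and Lemma 4 i) give $F_j[y_{j-1}]+\mathcal E_{t_j}\le\delta_j$. At an up step, $I-Q_{t_j}=D+\eta(I-\Pi)\ge\eta G$. Moreover, $\|y_{j-1}-e_{t_j}\|^2\le F_j[y_{j-1}]$. With $G_j=G+F_j$, these facts and Lemma 4 ii) give
$$G_j[y_{j-1}]\le C\delta_j,\qquad |\langle v,y_{j-1}-y_j\rangle|\le\sqrt{G_j[v]\,\delta_j}\quad\text{for all }v .$$
Since $G_i\le G_{j+1}$ for $i\le j$,
$$|\langle y_j,y_0-y_j\rangle|\le\sqrt{C\delta_{j+1}}\sum_{i=1}^j\sqrt{\delta_i}\le\sqrt{Cj\delta_{j+1}}\;\|e_0\| .$$
The right side tends to zero along a subsequence, because $\sum_j\delta_j<\infty$.

For every $\lambda>0$, Lemma 1 also gives
$$|\langle y_j,y_0\rangle|\le\|e_0\|\Big(\|P_\lambda e_0\|+\sqrt{C\delta_{j+1}/\lambda}\Big),$$
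so $\langle y_j,y_0\rangle\to0$. Hence $\|y_j\|\to0$ along a subsequence. Since $\|e_n\|$ is nonincreasing, $\|e_n\|\to0$. ∎

## References

[1] S. S. Alaviani and N. Elia, "A distributed algorithm for solving linear algebraic equations over random networks," arXiv:1809.07955, 2018.

[2] S. Mou, J. Liu, and A. S. Morse, "A distributed algorithm for solving a linear algebraic equation," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[3] P. Yi, J. Lei, J. Chen, Y. Hong, and G. Shi, "Distributed linear equations over random networks," arXiv:2008.09795, 2020.

[4] I. Amemiya and T. Andô, "Convergence of random products of contractions in Hilbert space," *Acta Sci. Math. (Szeged)*, vol. 26, pp. 239–244, 1965.

[5] J. von Neumann, *Functional Operators, Vol. II*. Princeton University Press, 1950.

[6] M. Sakai, "Strong convergence of infinite products of orthogonal projections in Hilbert space," *Appl. Anal.*, vol. 59, 1995.

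[7] Í. D. L. Melo, J. X. da Cruz Neto, and J. M. M. de Brito, "Strong convergence of alternating projections," *J. Optim. Theory Appl.*, vol. 194, 2022.

[8] H. Ando, Y. Miyamoto, and N. Ozawa, "Proof of the Paszkiewicz conjecture about a product of positive contractions," preprint, 2024.

[9] A. Paszkiewicz, "The Amemiya–Ando conjecture falls," arXiv:1203.3354, 2012.

[10] E. Kopecká and V. Müller, "A product of three projections," *Studia Math.*, vol. 223, 2014.

[11] E. Kopecká and A. Paszkiewicz, "Strange products of projections," *Israel J. Math.*, vol. 219, 2017.

[12] H. S. Hundal, "An alternating projection that does not converge in norm," *Nonlinear Anal.*, vol. 57, pp. 35–61, 2004.

[13] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Math. Oper. Res.*, vol. 26, 2001.
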